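\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,algorithm,algpseudocode,hyperref}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Operator Splitting for CVaR-Constrained Quadratic Programs
in Linear Total Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection onto a conditional value-at-risk (CVaR) constraint divides $m$
scenarios into three blocks, one of which is flattened to a common value. We ask
how often a scenario changes block when this projection is used inside the
alternating direction method of multipliers (ADMM). For a nondegenerate problem
of fixed dimension, with bounded independent scenarios and a fixed penalty, the
answer is a constant number of times on average, even over
$m/\mathrm{polylog}(m)$ iterations. In that range the tied block at iteration
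$k$ has size $\Theta(m/k)$, and the residual is $\Theta(k^{-3/2})$. We use these
facts to compute the first $T$ ADMM iterates, exactly, in
$O(m+T\,\mathrm{polylog}(m))$ operations, in place of $O(Tm\log m)$. A complete
run, down to a residual of nearly $m^{-3/2}$, therefore costs asymptotically
less than sorting the scenarios once.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}
A limit on conditional value-at-risk (CVaR) is usually imposed through a sample
of scenarios. Only a small part of the sample describes the tail, so the number
of scenarios $m$ must be large. Luxenberg, P\'erez-Pi\~neiro, Diamond, and Boyd
\cite{cvqp} solve quadratic programs with such a constraint by the alternating
direction method of multipliers (ADMM). Each iteration sorts $m$ numbers and
divides them into three blocks, so $T$ iterations cost $O(Tm\log m)$. They
suggest speeding up the sort by reusing the previous order. Any improvement of
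that kind still costs at least $m$ operations per iteration.

The iteration depends on the blocks, but not on the order within them. This
raises a question. \emph{How often does a scenario change block during a whole
run, and can we pay only for the changes?}

We answer it in two parts. First, we find the order of the tied block and of the
residual at iteration $k$, uniformly in $m$, and show that the block boundaries
travel a bounded total distance. Second, we give an algorithm that produces the
same iterates as the method of \cite{cvqp} while leaving most scenarios
untouched. It is exact on every instance. On sampled problems it handles the
average scenario $O(1)$ times in the first $m/\mathrm{polylog}(m)$ iterations.

\subsection{CVaR and the three blocks}\label{s-blocks}
We write $\E_m$ for an average over the scenarios and $\Prob_m$ for a fraction
of them. With $\nu=1-\beta\in(0,1)$, the CVaR at level $\beta$ of
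$z\in\reals^m$ is given by the formula of \cite{ru} and its dual,
\[
\phi(z)=\min_\theta\left\{\theta+\nu^{-1}\E_m(z-\theta)_+\right\}
=\max\left\{\E_m\pi z\mid 0\le\pi\le1/\nu,\ \E_m\pi=1\right\}.
\]
We call a minimizing $\theta$ a \emph{threshold} of $z$. Thresholds are
characterized by
\begin{equation}\label{e-quantile}
\Prob_m(z>\theta)\le\nu\le\Prob_m(z\ge\theta),
\end{equation}
and form an interval whose endpoints are order statistics of $z$. A feasible
$\pi$ and a number $\theta$ are both optimal exactly when $\pi_i=1/\nu$ for
$z_i>\theta$ and $\pi_i=0$ for $z_i<\theta$.

The normal vectors to $\mathcal C=\{z\mid\phi(z)\le\kappa\}$ at $z$ are
$y=\lambda\pi$, with $\pi$ optimal, $\lambda\ge0$, and
$\lambda(\phi(z)-\kappa)=0$. Suppose $z=\Pi_{\mathcal C}(s)$, so that
$s-z=\lambda\pi$. For any threshold $\theta$ of $z$, and $\eta=\lambda/\nu$,
\begin{equation}\label{e-clip}
s_i-z_i=\min\{(s_i-\theta)_+,\eta\}.
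\end{equation}
We call $(\theta,\eta)$ a \emph{level pair} of $s$. Scenario $i$ is in the
\emph{top} block if $s_i>\theta+\eta$, in the \emph{bottom} block if
$s_i<\theta$, and in the \emph{tied} block otherwise. Thus $i$ is tied exactly
when $z_i=\theta$. In \cite{cvqp} the top and bottom entries are called untied
and unaltered.

\subsection{The CVQP iteration}
The CVaR-constrained quadratic program (CVQP) is
\[
\begin{array}{ll}
\mbox{minimize} & f(x)=(1/2)x^TPx+q^Tx\\
\mbox{subject to} & \phi(Ax)\le\kappa,\quad l\le Bx\le u,
\end{array}
\]
with variable $x\in\reals^n$. Here $P\succeq0$, $B\in\reals^{p\times n}$, and
$A$ has rows $a_1^T,\ldots,a_m^T$.

\paragraph{Scaling.}
We stack scenario and box variables as $Z=(z,\tilde z)$, with
$\|Z\|^2=\E_mz^2+\|\tilde z\|_2^2$. This amounts to applying the method of
\cite{cvqp} to the equivalent data $(A/\sqrt m,\kappa/\sqrt m)$, which keeps its
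linear system of constant scale as $m$ grows. Let $Kx=(Ax,Bx)$, with adjoint
$K^*Z=A^Tz/m+B^T\tilde z$, and let $\mathcal K=\mathcal C\times[l,u]$. We fix a
penalty $\rho>0$ and an over-relaxation parameter $\alpha\in[1,2)$. After
dividing $f$ by $\rho$ we can take $\rho=1$.

\paragraph{Updates.}
Starting from $x^0=0$ and $S^0=Z^0=Y^0=0$, the iteration is
\begin{equation}\label{e-admm}
\begin{aligned}
x^{k+1}&=(P+K^*K)^{-1}\left(K^*(Z^k-Y^k)-q\right),\\
S^{k+1}&=S^k+\alpha(Kx^{k+1}-Z^k),\\
Z^{k+1}&=\Pi_{\mathcal K}(S^{k+1}),\qquad Y^{k+1}=S^{k+1}-Z^{k+1},
\end{aligned}
\end{equation}
where $S=(s,\tilde s)$ and $Y=(y,\tilde y)$. We set $\theta^0=\eta^0=0$, and let
$(\theta^k,\eta^k)$ be the level pair of $s^k$ with $\theta^k$ nearest to
$\theta^{k-1}$. The \emph{residual} of a triple $(x,Z,Y)$ is $\|r\|+\|d\|$, where
\[
r=Kx-Z,\qquad d=Px+q+K^*Y.
\]
We write $\epsilon_k$ for the residual of $(x^k,Z^k,Y^k)$, and $n_t^k$ for the
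size of the tied block.

\subsection{Main results}\label{s-main}
\paragraph{Scenario model.}
The rows $a_i$ are independent copies of a bounded random vector $a$, and the
other data are fixed. (We allow $P$ and $q$ to depend on the sample if they
converge almost surely to fixed limits, to which the assumptions then refer.)
Let
\[
H(x,\theta)=\theta+\nu^{-1}\E(a^Tx-\theta)_+.
\]
The \emph{limit problem} is to minimize $f(x)$ subject to $H(x,\theta)\le\kappa$
and $l\le Bx\le u$. We assume it has a KKT point $(\bar x,\bar\theta)$ with the
following properties.
\begin{itemize}
\item[(A1)] \emph{Rank.} $\E aa^T+B^TB\succ0$.
\item[(A2)] \emph{Density.} For $x$ near $\bar x$, the loss $a^Tx$ has a
uniformly bounded density, and $H$ is $C^2$ near $(\bar x,\bar\theta)$. The law
of $a$ dominates a positive multiple of Lebesgue measure on a ball in some
affine subspace, centered at a point $a_0$ with $a_0^T\bar x=\bar\theta$.
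\item[(A3)] \emph{Nondegeneracy.} The CVaR constraint and the active linear
inequalities have nonzero multipliers. The vector
$\nabla_xH(\bar x,\bar\theta)$ and the active rows of $B$ (including
equalities) are linearly independent.
\item[(A4)] \emph{Curvature.}
$\xi^TP\xi+(\xi,t)^T\nabla^2H(\bar x,\bar\theta)(\xi,t)>0$ for every nonzero
$(\xi,t)$ with $\xi$ orthogonal to the vectors in (A3).
\end{itemize}
These allow $P=0$; see \S\ref{s-examples}. The results below hold with
probability one for all sufficiently large $m$. Constants, including those
implied by $O$, $\Theta$, and $\lesssim$, depend on the model (in particular on
$n$ and $p$), $\rho$, and $\alpha$. They do not depend on $m$ or on the
iteration number.

\paragraph{The tied block and the residual.}
There are constants $k_0$ and $c>0$ such that, with $\bar k=cm/\log^nm$,
\begin{equation}\label{e-main1}
n_t^k=\Theta(m/k)\quad(k_0\le k\le\bar k),\qquad
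\epsilon_k=\Theta(k^{-3/2})\quad(1\le k\le\bar k).
\end{equation}

\paragraph{The cost of a run.}
For every $T$, Algorithm~\ref{a-lazy} computes $x^k$ and $\epsilon_k$ for all
$k\le T$, together with $Z^T$ and $Y^T$, in
\begin{equation}\label{e-main2}
O\left(m+T\log^{n+2}m\right)
\end{equation}
operations. The total number of block changes in the first $T$ iterations obeys
the same bound. An operation is an exact arithmetic operation, square root,
comparison, integer part, or memory access.

Consider a small tolerance $\epsilon\ge(m^{-1}\log^{n+2}m)^{3/2}$. By
\eqref{e-main1}, ADMM needs $\Theta(\epsilon^{-2/3})$ iterations to reach it. An
implementation that handles every scenario in every iteration therefore costs
$\Omega(m\epsilon^{-2/3})$, however it projects. By \eqref{e-main2} ours costs
$O(m)$, which is the cost of reading the data.

\subsection{Related work}
The CVaR projection takes $O(m)$ operations after sorting \cite{cvqp,rc}, and
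Pan and Yan \cite{py} give a method that avoids the sort. These papers treat one
projection at a time. The Newton method of Roth and Cui \cite{rc2} exploits the
small number of relevant scenarios in its linear algebra.

For general convex problems the ADMM residual is $O(k^{-1/2})$ \cite{hy,dy}.
This order is attained in the worst case, and Halpern acceleration improves it
to $O(1/k)$; see \cite{chen}. On polyhedral problems convergence is eventually
linear \cite{lfp}, with constants that depend on the instance. Our density
assumption plays the role of the measure condition in bang-bang control, which
P\"orner and Wachsmuth \cite{pw} use to analyze a Bregman iteration. It leads to
a H\"older error bound. Inserting that bound in the general theory of Borwein,
Li, and Tam \cite{blt} gives a distance $O(k^{-1/4})$, and hence a residual
$O(k^{-3/4})$. None of these sublinear rates is summable, and summability is
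what we need.

Skipping work that provably cannot affect the next iterate is an old idea. It
underlies Elkan's exact acceleration of $k$-means \cite{elkan}, kinetic data
structures \cite{bgh}, and StingyCD \cite{jg}. Merging the observations on each
side of a quantile, and checking the result afterward, is due to Portnoy and
Koenker \cite{pk}. We borrow both ideas. In fixed dimension, $\ell_1$ regression
and related linear programs can already be solved in $O(m)$ time by
multidimensional search \cite{zemel,ot}. What is new here, to our knowledge, is
that the unmodified ADMM trajectory has only $O(m)$ block changes over so long a
run, and can be computed in $O(m)$ time.

\subsection{Outline}
We prove the upper bound on the residual in \S\ref{s-conv}. In \S\ref{s-tied} we
complete the proof of \eqref{e-main1} and bound the movement of the blocks.
\S\ref{s-prelim} prepares the algorithm, which is stated and analyzed in
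\S\ref{s-alg}. We check the assumptions for two examples in \S\ref{s-examples},
and discuss variations and limitations in \S\ref{s-ext}.

\section{Convergence of ADMM}\label{s-conv}
Throughout, $\delta=(\log m)/m$ and $m$ is large.

\subsection{The sampled problem}
\paragraph{Solution.}
Let $H_m$ be the sample version of $H$. By the strong law and convexity,
$H_m\to H$ uniformly on compact sets \cite[Thm.~10.8]{rock}. By (A3) and (A4),
$(\bar x,\bar\theta)$ is the only solution of the limit problem, and there are
feasible points with $H<\kappa$ arbitrarily near it. On any small sphere around
it, $\max\{f-f(\bar x),H-\kappa\}$ has a positive lower bound over the points
that satisfy the linear constraints. So for large $m$, some sample-feasible
point inside the sphere is better than all those on it. By convexity the sampled
problem has a solution $(x^\star,\theta^\star)$, which tends to
$(\bar x,\bar\theta)$. It has multipliers by Slater's condition.

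Subgradients of $H_m$ at $(x^\star,\theta^\star)$ tend to
$\nabla H(\bar x,\bar\theta)$ \cite[Thm.~24.5]{rock}. By (A3), the multipliers
then converge, and the set $I$ of active rows of $B$ is eventually that of the
limit problem. We write
\[
Z^\star=Kx^\star,\qquad Y^\star=(\lambda^\star\pi^\star,\tilde y^\star),\qquad
w(a)=a^Tx^\star-\theta^\star,\qquad w_i=w(a_i).
\]
Let $W$ have as columns $\E_m\pi^\star a$ and the rows of $B$ in $I$. Its least
singular value is bounded away from zero. So are $\lambda^\star$, the magnitudes
of the active inequality multipliers, the inactive slacks, and the least
eigenvalue of $K^*K$.

\paragraph{Counting scenarios.}
For a class of sets of finite VC dimension, the relative deviation inequalities
\cite[Thm.~5.1]{bbl} give, with probability at least $1-m^{-2}$,
\begin{equation}\label{e-vc}
\tfrac12\Prob(\mathcal S)-C\delta\le\Prob_m(\mathcal S)
\le2\Prob(\mathcal S)+C\delta
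\end{equation}
for all $\mathcal S$ in the class. We use the intersections of at most $2n$ open
or closed halfspaces. By the Borel--Cantelli lemma, \eqref{e-vc} holds for all
large $m$. With (A2), it gives
\begin{equation}\label{e-slab}
\Prob_m(|Ax-\theta|\le t)\lesssim t+\delta
\qquad\text{for all $x$ near $\bar x$, all $\theta$, and all $t\ge0$.}
\end{equation}

Let $n'\le n$ be the dimension of the ball in (A2). The loss $a^T\bar x$ has no
atom, so it is not constant on this ball. The ball therefore contains a box
$\mathcal Q_0\times\{|w|\le2c_1\}$, in orthogonal coordinates one of which is
$w$. Here $\mathcal Q_0$ is an $(n'-1)$-dimensional cube of fixed side and
$c_1>0$ is fixed. For any subcube $\mathcal Q$ and interval
$\mathcal I\subseteq[-2c_1,2c_1]$,
\begin{equation}\label{e-box}
\Prob_m(\mathcal Q\times\{w\in\mathcal I\})
\ge c\,\mathrm{vol}(\mathcal Q)\,|\mathcal I|-C\delta.
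\end{equation}

\paragraph{Gaps.}
Call $(Z,Y)$ \emph{complementary} if $Z\in\mathcal K$ and $Y$ is normal to
$\mathcal K$ at $Z$. For such a pair we define the nonnegative quantities
\[
\Phi=\ip{Y^\star}{Z^\star-Z},\qquad\Psi=\ip{Y}{Z-Z^\star}.
\]
We also use the convex function
\begin{equation}\label{e-D}
D(z)=\phi(z)-\E_m\pi^\star z
=\min_\theta\E_m\left[\nu^{-1}(z-\theta)_+-\pi^\star(z-\theta)\right].
\end{equation}
The bracket is nonnegative. It vanishes when $z_i-\theta$ and $w_i$ have the
same sign, and equals $|z_i-\theta|/\nu$ when they have opposite signs. The CVaR
constraint and each row of $B$ contribute a nonnegative term to $\Phi$, so
\begin{equation}\label{e-phi}
0\le D(z)\le\kappa-\E_m\pi^\star z\lesssim\Phi,\qquad
|\tilde z_j-\tilde z_j^\star|\lesssim\Phi\quad(j\in I).
\end{equation}

\paragraph{Quadratic growth.}
We write $\xi=x-x^\star$. Every feasible $x$ in a small fixed neighborhood of
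$x^\star$ satisfies
\begin{equation}\label{e-growth}
\|\xi\|^2\lesssim f(x)-f(x^\star)+\delta^2.
\end{equation}
To see this, take $Z=Kx$. By \eqref{e-phi},
\[
f(x)-f(x^\star)=\tfrac12\xi^TP\xi+\Phi\gtrsim\xi^TP\xi+D(Ax)+\|W^T\xi\|^2.
\]
Choose a threshold $\theta$ of $Ax$ with
$|\theta-\theta^\star|\lesssim\|\xi\|$. Let $\psi(a)$ equal $|a^Tx-\theta|$ when
$a^Tx-\theta$ and $w(a)$ have opposite signs, and zero otherwise. Then
$\psi\lesssim\|\xi\|$ on the support of $a$, and each set $\{\psi>t\}$ is a
disjoint union of two sets in our class. Integrating \eqref{e-vc} over $t$ gives
\[
\nu D(Ax)\ge\E_m\psi\ge\tfrac12\E\psi-C\delta\|\xi\|.
\]
Now $\E\psi/\nu$ is the error at $(x,\theta)$ of the linearization of $H$ at
$(x^\star,\theta^\star)$. Taylor's theorem and (A4) give
$f(x)-f(x^\star)\ge c\|\xi\|^2-C\delta\|\xi\|$, which implies \eqref{e-growth}.

\subsection{Error bound}
Let $(x,Z,Y)$ have norm $O(1)$, with $(Z,Y)$ complementary, $y=\lambda\pi$, and
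residual at most $\epsilon\lesssim1$. We show that, with
$h=\epsilon^{2/3}+\delta$,
\begin{equation}\label{e-eb}
\|\xi\|+\|Z-Z^\star\|+|\lambda-\lambda^\star|+\|Y-Y^\star\|^2\lesssim h,
\qquad\Phi+\Psi\lesssim h^2.
\end{equation}
We first bound the errors in terms of $G=\xi^TP\xi+\Phi+\Psi+h^2\lesssim1$. Note
that $\epsilon\le G^{3/4}$ and $\delta\le G^{1/2}$.

\paragraph{Primal error.}
We claim that $\|\xi\|^2\lesssim G$. We may assume $G$ is small, since $\xi$ is
bounded. If $\|e\|\lesssim G^{3/4}$, then taking $\theta=\theta^\star$ in
\eqref{e-D} and using \eqref{e-slab} gives
\begin{equation}\label{e-De}
D(z^\star+e)\lesssim\E_m|e|\mathbf 1_{|w|\le|e|}
\le\|e\|\,\Prob_m(|w|\le G^{1/2})^{1/2}+G^{-1/2}\|e\|^2\lesssim G.
\end{equation}
By \eqref{e-phi}, $\|W^T\xi\|\lesssim\Phi+\epsilon\lesssim G^{3/4}$. Fix a small
constant $t\in(0,1/2]$. For $0\le\sigma\le G^{3/4}$, choose $v$ with
\[
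W^T(t\xi+v)=(-\sigma,0),\qquad\|v\|\lesssim G^{3/4},
\]
and set $x'=x^\star+t\xi+v$. Then $Ax'=tz+(1-t)(z^\star+e)$, where
$e=(t(Ax-z)+Av)/(1-t)$. Convexity, \eqref{e-phi}, and \eqref{e-De} give
$D(Ax')\le C_1G$, with $C_1$ independent of $\sigma$.

Take $\sigma=C_1G$. Then $\phi(Ax')=\kappa-\sigma+D(Ax')\le\kappa$. The active
linear constraints hold at $x'$ by construction, and the others hold because
$x'$ is near $x^\star$. Stationarity at $x^\star$ gives
\[
f(x')-f(x^\star)=\tfrac12(t\xi+v)^TP(t\xi+v)+\lambda^\star\sigma\lesssim G.
\]
By \eqref{e-growth}, $\|t\xi+v\|^2\lesssim G$, and the claim follows.

\paragraph{Dual error.}
Let $y'=\lambda(\pi-\pi^\star)$, whose entries are bounded. Since
$\lambda\E_m\pi z=\lambda\kappa$, the CVaR term of $\Psi$ is
\[
\lambda\E_m(\pi^\star-\pi)z^\star=\lambda\E_m(\pi^\star-\pi)w=\E_m|w||y'|.
\]
Splitting at $|w|=G^{1/2}$ gives $\|y'\|^2\lesssim\E_m|y'|\lesssim G^{1/2}$. For
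$j\notin I$, a nonzero $\tilde y_j$ puts $\tilde z_j$ at a bound, so
$|\tilde y_j|\lesssim\Psi$. Hence
\[
d-P\xi=K^*(Y-Y^\star)
=W\left(\lambda-\lambda^\star,(\tilde y-\tilde y^\star)_I\right)+O(G^{1/2}).
\]
The left side is $O(G^{1/2})$, so the vector multiplying $W$ is too. It follows
that $|\lambda-\lambda^\star|+\|Y-Y^\star\|^2\lesssim G^{1/2}$.

\paragraph{Combining the bounds.}
We have
\[
G-h^2=\xi^Td-\ip{Y-Y^\star}{r}\lesssim\epsilon G^{1/4}\le h^{3/2}G^{1/4}.
\]
Thus $G\lesssim h^2$. Since $Z-Z^\star=K\xi-r$, this proves \eqref{e-eb}.

\subsection{Convergence rate}
Let $h_k=1/k+\delta$. We show that
\begin{equation}\label{e-rate}
\epsilon_k\lesssim h_k/\sqrt k\le h_k^{3/2},\qquad k\ge1,
\end{equation}
so that \eqref{e-eb} holds at iteration $k$ with $h=h_k$.

\paragraph{Monotonicity.}
Let $g^k=Kx^{k+1}-Z^k$. The first update in \eqref{e-admm} reads
\begin{equation}\label{e-stat}
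Px^{k+1}+q+K^*(Y^k+g^k)=0.
\end{equation}
Take two tuples $(x,Z,Y,g)$ that satisfy this equation and $Kx=Z+g$, and let
$\partial$ denote their difference. Pairing the difference of the two equations
with $\partial x$ gives
\[
\partial x^TP\,\partial x+\ip{\partial Z}{\partial Y}
+\ip{\partial g}{\partial Z+\partial Y}+\|\partial g\|^2=0.
\]
The second term is nonnegative for complementary pairs. Comparing iteration
$k\ge1$ with the solution gives $\ip{g^k}{S^k-S^\star}\le-\|g^k\|^2$, where
$S^\star=Z^\star+Y^\star$. So $\|S^k-S^\star\|$ is nonincreasing, and the
iterates have norm $O(1)$.

From now on $\partial$ is the forward difference in $k$. Comparing consecutive
iterations, and using $\partial Z^k+\partial Y^k=\alpha g^k$, gives for $k\ge1$
\begin{equation}\label{e-diss}
\tfrac\alpha2\left(\|g^k\|^2-\|g^{k+1}\|^2\right)
=(1-\tfrac\alpha2)\|\partial g^k\|^2+\|P^{1/2}\partial x^{k+1}\|^2
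+\ip{\partial Z^k}{\partial Y^k}.
\end{equation}
In particular $\|g^k\|$ is nonincreasing, as is well known \cite{hy,dy}. We also
have $\|\partial Z^k\|,\|\partial Y^k\|\le\alpha\|g^k\|$, and
\[
r^{k+1}=g^k-\partial Z^k,\quad d^{k+1}=K^*(\partial Y^k-g^k),\quad
(P+K^*K)\partial x^k=-d^k-K^*r^k.
\]
With $g^k=r^k+K\partial x^k$, these give
\begin{equation}\label{e-equiv}
\epsilon_{k+1}\lesssim\|g^k\|\lesssim\epsilon_k,\qquad
\|\partial x^k\|\lesssim\epsilon_k.
\end{equation}

\paragraph{Doubling the iteration count.}
The usual bound on $\sum_j\|g^j\|^2$ involves $\|Y-Y^\star\|^2$, which
\eqref{e-eb} bounds only by $h$. We replace it with $\Psi$, which is $O(h^2)$.
Write $\alpha\|g^j\|^2=\ip{g^j}{\partial Z^j}+\ip{g^j}{\partial Y^j}$. The first
term is
\[
\ip{g^j}{\partial Z^j}=\ip{g^{j+1}}{Z^{j+1}-Z^\star}-\ip{g^j}{Z^j-Z^\star}
-\ip{\partial g^j}{Z^{j+1}-Z^\star}.
\]
For the second, use $g^j=K\xi^{j+1}-(Z^j-Z^\star)$ and \eqref{e-stat} to get
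\[
\ip{g^j}{\partial Y^j}
=-(\xi^{j+1})^T\left(P\partial x^{j+1}+K^*\partial g^j\right)
+\Psi_j-\Psi_{j+1}+\ip{Y^{j+1}}{\partial Z^j}.
\]
The last term is at most $\ip{\partial Y^j}{\partial Z^j}$, because
$\ip{Y^j}{\partial Z^j}\le0$.

Let $h=\|g^k\|^{2/3}+\delta$. For $j\ge k$ the triple $(x^{j+1},Z^j,Y^j)$ has
residual $O(\|g^k\|)$, so it satisfies \eqref{e-eb}. We sum over $k\le j<2k$.
The telescoping terms contribute $O(h^2)$. We bound the others using
\eqref{e-diss} and the Cauchy--Schwarz inequality, and obtain
\begin{equation}\label{e-double}
k\|g^{2k}\|^2\lesssim h^2+\sqrt k\,h\,\|g^k\|.
\end{equation}
Suppose $\|g^k\|\le\Lambda h_k/\sqrt k$ with $\Lambda\ge1$. Then
$h\le2\Lambda^{2/3}h_k$, and \eqref{e-double} gives
$\|g^{2k}\|\le C\Lambda^{5/6}h_{2k}/\sqrt{2k}$, with $C$ independent of
$\Lambda$. For a large constant $\Lambda$, the supposed bound holds at $k=1$ and
passes from $k$ to $2k$. Monotonicity and \eqref{e-equiv} now give
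\eqref{e-rate}.

\section{The tied block}\label{s-tied}

\subsection{Upper bound}
We first show that, with $\eta^\star=\lambda^\star/\nu$,
\begin{equation}\label{e-levels}
\|\xi^k\|+|\eta^k-\eta^\star|+|\theta^k-\theta^\star|\lesssim h_k.
\end{equation}
Only the last term is not covered by \eqref{e-eb}. Let $t=\Lambda h_k$, with
$\Lambda$ a large constant. If $t>c_1$, it is enough to note that
$|\theta^k|\lesssim\|z^k\|\lesssim1$, by \eqref{e-quantile}. Otherwise, suppose
$\theta^k\ge\theta^\star+4t$. By \eqref{e-box}, a fraction $\tau\gtrsim t$ of
the scenarios have $t\le w_i\le2t$. For these, $\theta^k-z_i^k\ge t-|r_i^k|$, so
\[
\nu D(z^k)\ge t\tau-\|r^k\|\sqrt\tau\gtrsim\Lambda^2h_k^2.
\]
For large $\Lambda$ this contradicts $D(z^k)\lesssim h_k^2$. The case
$\theta^k\le\theta^\star-4t$ is symmetric.

A tied scenario has $z_i^k=\theta^k$, and hence $|w_i|\le Ch_k+|r_i^k|$. By
\eqref{e-slab} and \eqref{e-rate},
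\[
n_t^k/m\le\Prob_m(|w|\le(C+1)h_k)+\|r^k\|^2/h_k^2\lesssim h_k.
\]
Since $h_k\lesssim1/k$ for $k\le\bar k$, both upper bounds in \eqref{e-main1}
are proved.

\subsection{Lower bound}
Call scenario $i$ \emph{central} at iteration $k$ if
$\eta^k/4\le y_i^k\le3\eta^k/4$, and let $\tau_k$ be the fraction of central
scenarios. We take $k_0$ large enough that $|\eta^k-\eta^\star|\le\eta^\star/8$
for $k\ge k_0$. Central scenarios are then tied. We show that
\begin{equation}\label{e-central}
\tau_k\gtrsim1/k,\qquad k_0\le k\le\bar k.
\end{equation}
The reason is that $y^\star$ jumps at $w=0$, while $k$ iterations can only build
a slope of order $k$.

\paragraph{Slope.}
Define functions of $a\in\reals^n$ by $s^0(a)=0$ and
\begin{equation}\label{e-scalar}
\begin{aligned}
y^k(a)&=\min\{(s^k(a)-\theta^k)_+,\eta^k\},\\
s^{k+1}(a)&=(1-\alpha)s^k(a)+\alpha y^k(a)+\alpha a^Tx^{k+1}.
\end{aligned}
\end{equation}
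At $a_i$ they equal $y_i^k$ and $s_i^{k+1}$. As a function of $s^k(a)$, the
quantity $(1-\alpha)s^k(a)+\alpha y^k(a)$ has slopes $1$ and $1-\alpha$, so it
is $1$-Lipschitz. For $k\le\bar k$, \eqref{e-levels} then gives
\begin{equation}\label{e-lip}
|y^k(a)-y^k(a')|\le\alpha\sum_{j=1}^k|(a-a')^Tx^j|
\lesssim k|w(a)-w(a')|+\|a-a'\|\log(2k).
\end{equation}

\paragraph{Tubes.}
Divide $\mathcal Q_0$ into equal cubes $\mathcal Q$ of side
$\ell\in[c_2/(2\log m),c_2/\log m]$, with $c_2$ a small constant. Consider the
tubes $\mathcal Q\times\{|w|\le c_1\}$. Suppose $y^k(\cdot)-\eta^k/2$ does not
vanish on a tube. Then it has constant sign there, so
$|y_i^k-y_i^\star|\gtrsim1$ on one of the halves $w>0$ and $w<0$. By
\eqref{e-box}, the tube contributes at least $c\ell^{n'-1}$ to
$\|y^k-y^\star\|^2\lesssim1/k$. After increasing $k_0$, at least half of the
tubes therefore contain a point $a'$ with $y^k(a')=\eta^k/2$.

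For such a tube and small $c_2$, \eqref{e-lip} shows that every scenario in
$\mathcal Q\times\{|w-w(a')|\le c_2/k\}$ is central. If the constant in $\bar k$
is small enough, the first term in \eqref{e-box} dominates, and this set holds a
fraction $\gtrsim\ell^{n'-1}/k$ of the scenarios. Summing over the tubes proves
\eqref{e-central}.

\paragraph{Residual.}
A central scenario with $w_i\ne0$ has $|y_i^k-y_i^\star|\gtrsim1$, and
$\Prob_m(w=0)\lesssim\delta$. So \eqref{e-eb} and \eqref{e-central} give
$1/k\lesssim\epsilon_k^{2/3}+\delta$. Reducing the constant in $\bar k$ if
necessary, we get $\epsilon_k\gtrsim k^{-3/2}$. For $k<k_0$ we have
$\epsilon_k\gtrsim\epsilon_{k_0}$, by \eqref{e-equiv} and monotonicity. This
completes the proof of \eqref{e-main1}.

\subsection{Total movement}
With $R=\max_i\|a_i\|$, we define the \emph{movement} in step $k$ as
\begin{equation}\label{e-move}
\Delta_k=R\|x^{k+1}-x^k\|+|\theta^{k+1}-\theta^k|+|\eta^{k+1}-\eta^k|.
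\end{equation}
The analysis of our algorithm rests on the bounds
\begin{equation}\label{e-length}
\sum_{k\le\bar k}\Delta_k^{3/4}\lesssim1,\qquad
\Delta_k\lesssim\frac{\log^nm}{m}\quad(k>\bar k).
\end{equation}
The second follows from \eqref{e-levels}, which also handles the terms with
$k<k_0$ in the first.

For $k_0\le k\le\bar k$, both $\|\partial x^k\|$ and
$|\partial\eta^k|=|\E_m\partial y^k|/\nu$ are $O(k^{-3/2})$. The threshold needs
another argument, since a small change in mean square can move a quantile much
further. It is held in place by the tied block. Because $\E_my^k=\nu\eta^k$,
\[
\Prob_m(z^k\ge\theta^k)\ge\nu+\tau_k/4,\qquad
\Prob_m(z^k>\theta^k)\le\nu-\tau_k/4.
\]
Compare these with \eqref{e-quantile} for $z^{k+1}$. A fraction at least
$\tau_k/4$ of the scenarios have $z_i^k\ge\theta^k$ and
$z_i^{k+1}\le\theta^{k+1}$, and the same holds with both inequalities reversed.
On one of these two sets, $|\partial z_i^k|\ge|\partial\theta^k|$. Since
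$\partial Z^k=K\partial x^{k+1}-\partial g^k$,
\[
|\partial\theta^k|\le R\|\partial x^{k+1}\|+2\|\partial g^k\|/\sqrt{\tau_k}.
\]
By \eqref{e-central}, $\Delta_k\lesssim k^{-3/2}+\sqrt k\|\partial g^k\|$. Now
sum over those $k\in[N,2N)$ that lie in $[k_0,\bar k]$. By \eqref{e-diss},
\[
\sum\Delta_k^2\lesssim N^{-2}+N\|g^N\|^2\lesssim N^{-2}.
\]
H\"older's inequality gives $\sum\Delta_k^{3/4}\lesssim N^{5/8}N^{-3/4}=N^{-1/8}$.
Summing over $N=1,2,4,\ldots$ proves \eqref{e-length}.

\section{Lazy ADMM preliminaries}\label{s-prelim}
The facts in this section hold for arbitrary data.

\subsection{The path of one scenario}\label{s-path}
Fix a scenario $i$ and an iteration $k_1$, and suppose its \emph{offset}
$b=a_i^Tx^{k_1}-\theta^{k_1}$ is nonzero. Its \emph{destination} is the bottom
block if $b<0$, and the top block if $b>0$. Let $\gamma=(2-\alpha)/8$ and
$\sigma=\alpha|b|$, and suppose
\begin{equation}\label{e-budget}
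\Delta_{k_1}+\cdots+\Delta_{k_2-1}\le2\gamma|b|.
\end{equation}
Then the following hold over iterations $k_1,\ldots,k_2$.
\begin{enumerate}
\item \emph{Settle.} If the scenario is tied or in its destination at one
iteration, and in its destination at the next, then it stays there.
\item \emph{Drift.} Suppose it is tied, with $s_i$ at distance $\zeta$ from the
boundary of its destination. Then it stays tied for
$\lfloor\zeta/(2\sigma)\rfloor$ more steps. One step later it is in its
destination, or tied at distance at most $5\zeta/8$. If $\zeta<3\sigma/4$, it is
in its destination after one step.
\item \emph{Bounce.} It is never in the outer block opposite its destination
twice in a row. Starting from iteration $k$, it can alternate between the two
outer blocks for only $O(\log(2+|z_i^k-\theta^k|/\sigma))$ steps.
\end{enumerate}
The proof uses only the recursion \eqref{e-scalar}. The statements are therefore
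valid for any sequence $(x^k,\theta^k,\eta^k)$ with $\eta^k\ge0$, including one
whose last term is only a candidate.

\paragraph{Recursion.}
Let $t^k=s_i^k-\theta^k$ and $e^k=z_i^k-\theta^k$. Then $e^k$ equals $t^k$, $0$,
or $t^k-\eta^k$ in the bottom, tied, or top block, respectively, and
\[
t^{k+1}=t^k-\alpha e^k+v^k,\qquad
v^k=\alpha(a_i^Tx^{k+1}-\theta^k)-\partial\theta^k.
\]
By \eqref{e-budget}, both $v^k$ and $v^k-\partial\eta^k$ are within
$2\gamma\sigma\le\sigma/4$ of $\alpha b$. Replacing $t^k$ by $\eta^k-t^k$
exchanges the outer blocks, and exchanges and negates these two quantities. So
we may assume $b<0$. Our choice of $\gamma$ gives
\begin{equation}\label{e-gamma}
(\alpha-1)(1+2\gamma)-(1-2\gamma)\le-4\gamma.
\end{equation}

\paragraph{The three cases.}
Outside the top block, $t^k-\alpha e^k\ge0$, so $t^{k+1}\ge-(1+2\gamma)\sigma$.
If also $t^{k+1}<0$, then by \eqref{e-gamma},
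\[
t^{k+2}=(\alpha-1)|t^{k+1}|+v^{k+1}\le-4\gamma\sigma<0.
\]
Induction gives the first statement.

In the tied block, a step decreases $t^k$ by between $3\sigma/4$ and
$5\sigma/4$, and also decreases $t^k-\eta^k$. Since $\zeta=t^k$, this gives the
second statement.

In the top block, $t^{k+1}-\eta^{k+1}=(1-\alpha)e^k+v^k-\partial\eta^k<0$, so
the scenario leaves. If it goes to the bottom and then returns to the top, we
have $|t^{k+1}|\le(\alpha-1)e^k+(1+2\gamma)\sigma$, and
\[
0<e^{k+2}\le t^{k+2}\le(\alpha-1)^2e^k-4\gamma\sigma.
\]
This can be repeated only $O(\log(2+e^k/\sigma))$ times. A step from the bottom
to the top does not increase $|e^k|$, so the third statement follows.

\subsection{Projection without sorting}\label{s-proj}
\paragraph{Optimality conditions.}
Let $F(t)=\nu t+\E_m(s-t)_+$. Then $(\theta,\eta)$ is a level pair of $s$ if and
only if one of the following holds:
\begin{equation}\label{e-F}
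\begin{array}{ll}
\eta=0,&F(\theta)=\min F\le\nu\kappa;\\
\eta>0,&F(\theta)=F(\theta+\eta)=\nu(\kappa+\eta).
\end{array}
\end{equation}
The first case says that $s$ is feasible with threshold $\theta$. In the second,
define $z$ by \eqref{e-clip}. The equation $F(\theta)=F(\theta+\eta)$ says that
$\pi=(s-z)/(\nu\eta)$ has mean one, which makes $\pi$ and $\theta$ optimal for
$z$. The other equation then says that $\phi(z)=\kappa$.

\paragraph{Median search.}
Suppose $s$ is given as $N$ values with multiplicities. We can solve \eqref{e-F}
in $O(N)$ operations, by a search of the kind used for knapsack problems
\cite{brucker}. Find the least minimizer $t_0$ of $F$ by linear-time weighted
selection \cite{bfprt}. If $F(t_0)\le\nu\kappa$, then $z=s$. Otherwise let
$\omega=\theta+\eta$. Since $z\le s\le z+\eta$, the least threshold of $z$
satisfies $\theta\le t_0\le\omega$. On this quadrant we solve $F_1=F_2=0$, where
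\[
F_1=F(\omega)-F(\theta),\qquad F_2=\E_m(s-\omega)_++\nu(\theta-\kappa).
\]
Every solution there has $\omega>\theta$. Both functions increase strictly in
$\theta$. In $\omega$, $F_1$ is nondecreasing and $F_2$ is nonincreasing. Their
signs at a trial point $(\theta',\omega')$ therefore locate one unknown:
\[
\begin{array}{ll}
F_1,F_2\ge0\ \Rightarrow\ \theta\le\theta',\qquad&
F_1>0>F_2\ \Rightarrow\ \omega<\omega',\\
F_1,F_2\le0\ \Rightarrow\ \theta\ge\theta',&
F_1<0<F_2\ \Rightarrow\ \omega>\omega'.
\end{array}
\]

For each unknown we keep an interval containing it, the list of values inside
the interval, and the count and sum of the entries at or above its upper end.
The trial value is the median of the list. Each test halves one list, and only
that list's median and value of $F$ are recomputed. Once a list is empty, both
equations are affine in its unknown. Eliminating that unknown leaves a strictly
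monotone equation in the other, which lets us keep halving. When both lists are
empty we solve two linear equations on a rectangle. The costs form two geometric
series. Finally, selection in $z$ gives the threshold nearest to any prescribed
number.

\paragraph{Averaging.}
Fix $(\theta,\eta)$ with $\eta\ge0$, and choose a subset of each of the three
blocks it defines. Let $\hat s$ be $s$ with the entries in each subset replaced
by their mean. Then $(\theta,\eta)$ is a level pair of $s$ if and only if it is
one of $\hat s$. Indeed, averaging changes neither $F(\theta)$ nor
$F(\theta+\eta)$. When $\eta=0$ it also preserves the fractions in
\eqref{e-quantile}.

\subsection{Block sums}\label{s-sums}
Within a block the update is affine,
\[
s_i^{k+1}=\alpha a_i^Tx^{k+1}+
\begin{cases}
(1-\alpha)s_i^k+\alpha\eta^k&\text{top}\\
s_i^k-\alpha\theta^k&\text{tied}\\
(1-\alpha)s_i^k&\text{bottom.}
\end{cases}
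\]
For each block we store the sum of the outer products of the vectors
$(1,a_i,s_i)$. These sums can be advanced by one step in $O(1)$ operations. With
the box variables and the level pair, they determine $K^*Z$, $K^*Y$, and the
residual.

For each block we also store one affine function $\chi^k(a)$ that obeys the
block's recursion. While $i$ stays in the block, each step multiplies
$s_i^k-\chi^k(a_i)$ by $1$ (tied) or $1-\alpha$ (top or bottom). We record this
difference, and the iteration number, when $i$ enters. With a table of powers of
$1-\alpha$, we can then recover the current $s_i$, or move $i$ to another block,
in $O(1)$ operations.

\section{Lazy ADMM algorithm}\label{s-alg}
By \S\ref{s-sums}, a scenario that keeps its block needs no attention. By
\S\ref{s-path}, we can predict its block until the movement is comparable to its
offset. We therefore group the scenarios by the size of their offsets. Tied
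scenarios must be skipped too, since by \eqref{e-main1} handling them at every
step would cost of order $m\log T$.

\paragraph{Algorithm state.}
Let $J=\lceil\log_2m\rceil$. Besides the block sums, we keep
\begin{itemize}
\item $\mathcal L_0,\ldots,\mathcal L_J$: lists that partition the scenarios,
\item $\mu_j$: the total movement since $\mathcal L_j$ was last emptied, for $j<J$,
\item $b_i$: the offset of scenario $i$ when it was last filed in a list,
\item a calendar giving the step, if any, at which each scenario is next
\emph{due}.
\end{itemize}
The calendar is a cyclic array of $m+2$ doubly linked lists.

\paragraph{Filing.}
To \emph{file} scenario $i$, we compute its current offset $b_i$ and put it in
$\mathcal L_j$ for the least $j<J$ with $|b_i|\ge2^{-j}$, or in $\mathcal L_J$
if there is none. It becomes due at the next step, and any other appointment is
canceled. With a table of logarithms of size $O(m)$, this takes $O(1)$
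operations. An \emph{episode} of a scenario lasts from one filing to the next.

\paragraph{Rescheduling.}
After a step at which $i$ was due, there are three cases. If it was in its
destination both before and after the step, it gets no further appointment. If
it is now tied, at distance $\zeta$ from its destination, it skips the next
$\min\{\lfloor\zeta/(2\alpha|b_i|)\rfloor,m\}$ steps and is then due. Otherwise
it is due at the next step.

\subsection{Lazy step}
The movement is not known until the projection has been computed, so we find the
scenarios that matter by doubling. For a given $N$, we \emph{expose} the due
scenarios and the first $N$ members of the concatenation
$\mathcal L_{J-1},\ldots,\mathcal L_0$. A candidate for
$(\theta^{k+1},\eta^{k+1})$ is \emph{safe} if its movement \eqref{e-move} is at
most $\gamma2^{-j}$ for every $j<J$ such that $\mathcal L_j$ is not contained in
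those first $N$ members. For $N\ge m$, every candidate is safe.

\begin{algorithm}[h]
\caption{Lazy ADMM}\label{a-lazy}
\begin{algorithmic}[1]
\State Factor $P+K^*K$, form the block sums, set all $\mu_j=0$, and file all scenarios.
\For{$k=0,1,\ldots$}
\State Compute $x^{k+1}$, update the box variables, and advance the block sums.
\State Set $N$ to one more than the number of due scenarios.
\Repeat\label{l-start}
\State Double $N$, and recover the exposed entries of $s^{k+1}$.
\State Form $\hat s$ by averaging the unexposed entries within their old blocks.
\State Find the level pair of $\hat s$ with threshold nearest $\theta^k$.
\Until{this pair is safe.}\label{l-end}
\State Accept it as $(\theta^{k+1},\eta^{k+1})$, and move exposed scenarios to their new blocks.
\State Add $\Delta_k$ to every $\mu_j$.
\State Empty $\mathcal L_J$ and each $\mathcal L_j$ with $\mu_j>\gamma2^{-j}$, and reset those counters to zero.
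\State File the removed scenarios, and reschedule the other scenarios due at this step.
\EndFor
\end{algorithmic}
\end{algorithm}

The vector $\hat s$ is stored as its exposed entries and at most three values
with multiplicities. One pass through lines \ref{l-start}--\ref{l-end} therefore
costs $O(N+J)$.

\subsection{Complexity}
We show in \S\ref{s-correct} that the algorithm is exact, and that the inner
loop stops as soon as the true level pair is safe. Here we deduce
\eqref{e-main2}, under the scenario model.

\paragraph{Cost of a step.}
The true pair is safe once $N$ covers the lists with $\Delta_k>\gamma2^{-j}$.
These come first in the concatenation, and all of them are emptied in this step.
Because $N$ doubles, the step costs $O(1)$ for each scenario that is due or
refiled, plus $O(\log^2m)$. In particular the initialization, the first $k_0$
steps, and the final recovery of $Z^T$ and $Y^T$ cost $O(m)$.

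\paragraph{Cost of an episode.}
The sequences $x^k$, $\theta^k$, and $\eta^k$ are bounded. Since $|1-\alpha|<1$,
\eqref{e-scalar} shows that the entries of $s^k$ and $z^k$ are bounded too. By
\S\ref{s-path}, a scenario in $\mathcal L_j$ with $j<J$ is due $O(j+1)$ times
while bouncing, $O(j+1)$ times while drifting, and $O(1)$ times before it
settles. The drift lasts $O(2^j)=O(m)$ steps, so capping the wait at $m$ adds
$O(1)$ appointments. An episode in $\mathcal L_J$ lasts one step. Hence an
episode in any $\mathcal L_j$ costs $O(j+1)$.

\paragraph{Number of episodes.}
At the start of step $k$, each member of $\mathcal L_j$ with $j\ge1$ satisfies
$|a_i^Tx^k-\theta^k|\le3\cdot2^{-j}$. We take $k_0$ large enough that
\eqref{e-slab} applies to $x^k$ for $k\ge k_0$. From then on,
$|\mathcal L_j|\lesssim m(2^{-j}+\delta)$ for every $j$.

Let $N_j\le T$ be the number of times $\mathcal L_j$ is emptied. For $j<J$, each
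emptying uses up a movement of more than $\gamma2^{-j}$. Since $\min\{1,t\}$ is
at most both $t^{3/4}$ and $t$, \eqref{e-length} gives
\[
N_j\le\sum_{k<T}\min\{1,2^j\Delta_k/\gamma\}
\lesssim2^{3j/4}+2^j\,\frac{T\log^nm}{m}.
\]
The final bound also holds for $j=J$, since $2^J\ge m$. Every episode ends when
its list is emptied or when the run ends. The cost of the steps from $k_0$ on is
therefore at most a constant times
\begin{align*}
T\log^2m+\sum_{j=0}^J(j+1)\,m(2^{-j}+\delta)(1+N_j)
&\lesssim m\sum_{j\ge0}(j+1)2^{-j/4}+TJ^2\log^nm+TJ^2\log m\\
&\lesssim m+T\log^{n+2}m.
\end{align*}
The algorithm carries out every block change explicitly, so this also bounds
their number. This proves \eqref{e-main2}.

\subsection{Correctness}\label{s-correct}
Here we assume only that $P+K^*K\succ0$ and $l\le u$. Suppose the state agrees
with \eqref{e-admm} at iteration $k$. Then $x^{k+1}$, the box variables, and the
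representation of $s^{k+1}$ are correct by \S\ref{s-sums}.

Consider a safe candidate and an unexposed scenario $i$. All members of
$\mathcal L_J$ are due, so $i\in\mathcal L_j$ for some $j<J$. The movement since
$i$ was filed, including that of the candidate, is at most
\[
\mu_j+\gamma2^{-j}\le2\gamma2^{-j}\le2\gamma|b_i|.
\]
Thus \eqref{e-budget} holds. Since $i$ is not due, it has either settled or is
within the waiting time of a drift. By \S\ref{s-path}, the candidate leaves it
in its old block.

By the averaging property in \S\ref{s-proj}, a safe candidate is a level pair of
$s^{k+1}$ if and only if it is a level pair of $\hat s$. All level pairs of a
vector have the same $\eta$, so the one with threshold nearest $\theta^k$ is the
unique one of least movement. Consequently, if the selected pair of either
vector is safe, the two selected pairs coincide. The inner loop therefore stops
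exactly when the true pair is safe, and returns that pair. Unexposed scenarios
keep their blocks, and exposed ones are moved explicitly, so the state agrees
with \eqref{e-admm} at iteration $k+1$.

\section{Examples}\label{s-examples}
We consider the two applications in \cite{cvqp}. In each, suppose the random
data have a continuous density with compact support, positive at some point
where the loss equals $\bar\theta$. Then (A1) and (A2) hold. The quadratic form
of $\nabla^2H(\bar x,\bar\theta)$ is a positive multiple of the integral of
$(a^T\xi-t)^2$ against the density on $\{a^T\bar x=\bar\theta\}$.

\subsection{Portfolio optimization}
Here $-a$ is the vector of returns, and $P$ is a positive multiple of the sample
covariance, whose limit is positive definite. Since
$\partial^2H/\partial\theta^2>0$, (A4) holds. Our results apply whenever the
limit portfolio satisfies (A3).

\subsection{Quantile regression}
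Here $P=0$, and $x=(x_1,x_2,x_3)$ consists of the regression coefficients, an
epigraph variable, and a variable constrained to equal one. The matching parts
of $a$ are the negated features, $-1$, and the response. Stationarity in $x_2$
makes the CVaR multiplier equal to one. The two constraint gradients have
$x_2$-components $-1$ and $0$, and the second is nonzero, so (A3) holds.

Suppose $\xi$ is orthogonal to both gradients and the form in (A4) vanishes.
Then $\xi_3=0$, so $a^T\xi-t$ is an affine function of the features that
vanishes on an open set. Thus $\xi_1=0$ and $t=-\xi_2$. Orthogonality to the
CVaR gradient now gives $\xi_2=0$. So (A4) holds, and no further assumption is
needed.

\section{Extensions and variations}\label{s-ext}
\paragraph{Changing the penalty.}
When $\rho$ changes, we can recover all entries, perform one ordinary iteration,
and rebuild the state, in $O(m)$ operations. The algorithm therefore remains
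exact under the adaptive rule used in \cite{cvqp}. We have proved
\eqref{e-main1} and \eqref{e-main2} only for a fixed penalty.

\paragraph{Dimension.}
Moving a scenario between blocks costs $O(n^2)$, the same as its share of
forming $A^TA$. The number of times the average scenario is handled also depends
on $n$ and on the conditioning of the limit problem, and we have not tracked
that dependence. The factor $\log^nm$ comes only from the tubes in
\S\ref{s-tied}. We do not know whether it is necessary.

\paragraph{Unbounded scenarios and rounding.}
The cost bound assumes bounded scenarios, so it does not directly cover the
Gaussian and $t$-distributed benchmarks of \cite{cvqp}. Exactness needs no such
assumption. We have not studied the accumulation of rounding error in the block
sums, and we report no timings.

\begin{thebibliography}{99}
\bibitem{bgh} J.~Basch, L.~Guibas, and J.~Hershberger, ``Data structures for
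mobile data,'' \emph{J. Algorithms}, vol.~31, pp.~1--28, 1999.

\bibitem{bfprt} M.~Blum, R.~Floyd, V.~Pratt, R.~Rivest, and R.~Tarjan, ``Time
bounds for selection,'' \emph{J. Comput. Syst. Sci.}, vol.~7, pp.~448--461, 1973.

\bibitem{blt} J.~Borwein, G.~Li, and M.~Tam, ``Convergence rate analysis for
averaged fixed point iterations in common fixed point problems,'' \emph{SIAM J.
Optim.}, vol.~27, pp.~1--33, 2017.

\bibitem{bbl} S.~Boucheron, O.~Bousquet, and G.~Lugosi, ``Theory of
classification: A survey of some recent advances,'' \emph{ESAIM Probab. Stat.},
vol.~9, pp.~323--375, 2005.

\bibitem{brucker} P.~Brucker, ``An $O(n)$ algorithm for quadratic knapsack
problems,'' \emph{Oper. Res. Lett.}, vol.~3, pp.~163--166, 1984.

\bibitem{chen} K.~Chen, D.~Sun, Y.~Yuan, G.~Zhang, and X.~Zhao, ``ADMM fails to
achieve an $O(K^{-1})$ ergodic KKT residual bound,'' arXiv:2608.16610, 2026.

\bibitem{dy} D.~Davis and W.~Yin, ``Convergence rate analysis of several
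splitting schemes,'' arXiv:1406.4834, 2014.

\bibitem{elkan} C.~Elkan, ``Using the triangle inequality to accelerate
$k$-means,'' in \emph{Proc. ICML}, 2003.

\bibitem{hy} B.~He and X.~Yuan, ``On non-ergodic convergence rate of
Douglas--Rachford alternating direction method of multipliers,'' \emph{Numer.
Math.}, vol.~130, pp.~567--577, 2015.

\bibitem{jg} T.~Johnson and C.~Guestrin, ``StingyCD: Safely avoiding wasteful
updates in coordinate descent,'' in \emph{Proc. ICML}, 2017.

\bibitem{lfp} J.~Liang, J.~Fadili, and G.~Peyr\'e, ``Local convergence
properties of Douglas--Rachford and ADMM,'' arXiv:1606.02116, 2016.

\bibitem{cvqp} E.~Luxenberg, D.~P\'erez-Pi\~neiro, S.~Diamond, and S.~Boyd, ``An
operator splitting method for large-scale CVaR-constrained quadratic programs,''
arXiv:2504.10814, 2025.

\bibitem{ot} W.~Ogryczak and A.~Tamir, ``Minimizing the sum of the $k$ largest
functions in linear time,'' \emph{Inform. Process. Lett.}, vol.~85,
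pp.~117--122, 2003.

\bibitem{py} J.~Pan and M.~Yan, ``Fast projection onto the top-$k$-sum
constraint,'' arXiv:2512.10255, 2025.

\bibitem{pw} F.~P\"orner and D.~Wachsmuth, ``An iterative Bregman regularization
method for optimal control problems with inequality constraints,''
arXiv:1603.05792, 2016.

\bibitem{pk} S.~Portnoy and R.~Koenker, ``The Gaussian hare and the Laplacian
tortoise,'' \emph{Statist. Sci.}, vol.~12, pp.~279--300, 1997.

\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University
Press, 1970.

\bibitem{ru} R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional
value-at-risk,'' \emph{J. Risk}, vol.~2, no.~3, pp.~21--41, 2000.

\bibitem{rc} J.~Roth and Y.~Cui, ``On $O(n)$ algorithms for projection onto the
top-$k$-sum sublevel set,'' arXiv:2310.07224, 2023.

\bibitem{rc2} J.~Roth and Y.~Cui, ``Fast computation of
superquantile-constrained optimization through implicit scenario reduction,''
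arXiv:2405.07965, 2024.

\bibitem{zemel} E.~Zemel, ``An $O(n)$ algorithm for the linear multiple choice
knapsack problem and related problems,'' \emph{Inform. Process. Lett.}, vol.~18,
pp.~123--128, 1984.
\end{thebibliography}

\end{document}
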